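# How Far Can a Synthetic Sample Be Cooled? A Logarithmic Threshold for Annealing with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum entropy distribution of $k$ binary variables can be approximated by annealing a synthetic sample of $n$ records. For quadratic costs we determine at which inverse temperature $\beta$ the coupling of the records can begin to slow this procedure down. The main theorem concerns $N$ independent discrete variables reweighted by $\exp(-|Y|^2/2)$, where $Y$ is a sum of vectors and each variable moves its summand by at most $\epsilon$. If $\epsilon^2\log 2N$ is below an absolute constant, variance and entropy factorize over the variables up to a factor 2, whatever the rank and norm of the interaction. The logarithm is necessary. For normalized rules that are linear in the probabilities of single variables, the worst-case threshold for fast mixing is therefore of order $n^2/\log n$ when $n\le k\le n^{O(1)}$. For arbitrary, possibly contradictory rules, polynomially many records and steps suffice to approximate the penalized maximum entropy distribution, provided the chain of a single record has an inverse polynomial spectral gap along the cooling path. We also obtain a mixing criterion for Ising models that involves only the largest eigenvalue of the interaction and is optimal up to a constant.

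## 1 INTRODUCTION

The rules of a probabilistic inference network may contradict each other, and they rarely determine a joint distribution. [Paaß 92] proposed to minimize a cost measuring their violation and to select the minimizer of largest entropy. His basic procedure applies simulated annealing to a synthetic sample of $n$ records, so that no Lagrange multipliers have to be computed. For smooth costs he showed that the equilibrium at inverse temperature $\beta=n^b$, $1<b<2$, concentrates near the desired distribution as $n\to\infty$.

That theorem leaves open how long it takes to reach the equilibrium, and how $n$ must grow with the network. The same questions arise for the annealing of synthetic populations [Williamson et al. 98] and for restrained ensembles in molecular simulation [Roux & Weare 13]. Recent work on population synthesis estimates the multipliers explicitly instead [Pachet & Zucker 26], [Degli Esposti 26].

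The difficulty is that the cost couples the records by an interaction with norm of order $\beta/n$, and this has to be large if the rules are to be enforced. Spectral criteria for fast mixing [Eldan et al. 22], [Anari et al. 22] require a bounded norm. [Mikulincer & Sohn 25] admit one large negative eigenvalue, whereas here every rule contributes one. For diffusing particles a convex mean field energy is harmless [Wang 24], [Chewi et al. 24]. We shall see that this is false for discrete records.

We prove that a convex quadratic interaction of any rank and norm is harmless if its curvature along a single move is at most $c/\log N$, where $N$ is the number of coupled variables. An example shows that this fails at a constant multiple of that bound. To our knowledge no earlier mixing criterion for discrete variables has this form. For quadratic costs it yields running time bounds on the whole range $1<b<2$, in terms of the spectral gap of a single record.

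The next section fixes the notation. Section 3 states the main theorem. Section 4 gives the threshold for additive rules and for Ising models, and Section 5 treats general networks. After a summary, the proofs follow in the appendix.

## 2 NOTATION AND COST FUNCTIONS

Let $\mathcal X=\{0,1\}^k$. We describe $s$ rules by a map $T:\mathcal X\to\mathbb R^s$ whose expectation should vanish. A rule $p(D^j\mid B^j)=t^j$ corresponds to the component $w_j1_{B^j}(1_{D^j}-t^j)$, where the weight $w_j$ expresses its reliability. For a distribution $q$ we put

$$m(q):=E_qT,\qquad C(q):=\tfrac12|m(q)|^2. \tag{1}$$

This is the loglikelihood cost for Gaussian errors in these expectations. We do not treat the multinomial cost used in [Paaß 92].

Let $C^*$ be the minimal cost, and let $p^*$ be the minimizer of largest entropy, $H(p^*)=H^*$. For $\kappa\ge0$ let $p_\kappa$ maximize $H(q)-\kappa C(q)$, and put $m_\kappa:=m(p_\kappa)$. The first order conditions and a comparison with $p^*$ give

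$$p_\kappa\propto\exp(-\kappa\, m_\kappa\cdot T),\qquad H(p_\kappa)\ge H^*,\qquad C(p_\kappa)\le C^*+k/\kappa. \tag{2}$$

By compactness, $p_\kappa\to p^*$ as $\kappa\to\infty$.

For a sample $X=(x(1),\dots,x(n))$ we write $m(X)$ and $C(X)$ for the values at its empirical distribution. Let $Q$ be a symmetric transition matrix on $\mathcal X$ with $Q(x,x)\ge1/2$. One step of the *sample chain* is the following:

1. Choose a record uniformly and propose a new value according to $Q$, giving a sample $X'$.
2. Accept $X'$ with probability $\min\{1,e^{-\beta(C(X')-C(X))}\}$.

The equilibrium is $\Pr_\beta(X)\propto e^{-\beta C(X)}$. A *single variable modification* is the proposal that gives a random variable of the record a uniformly random value.

For a positive distribution $p$ on $\mathcal X$, let $\gamma(p)$ be the spectral gap of the Metropolis chain of one record with proposal $Q$ and target $p$:

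$$\gamma(p)=\min_f\frac{\frac12\sum_{x,x'}Q(x,x')\min\{p(x),p(x')\}(f(x)-f(x'))^2}{\operatorname{Var}_pf}. \tag{3}$$

If $\log(p'/p)$ has oscillation at most $r$, then $\gamma(p')\ge e^{-r}\gamma(p)$. Distances between distributions are in total variation, and logarithms are natural.

## 3 DECOUPLING THE RECORDS OF A SYNTHETIC SAMPLE

A *system* with $N$ sites and *step* $\epsilon$ is a distribution on a product of finite sets of the form

$$\nu(\omega)\propto\prod_{i=1}^N\mu_i(\omega_i)\,e^{-|Y|^2/2},\qquad Y:=\sum_{i=1}^N\xi_i(\omega_i)\in\mathbb R^s, \tag{4}$$

where $\mu_i>0$ and $|\xi_i(a)-\xi_i(b)|\le\epsilon$ for all $i,a,b$. The distribution $\Pr_\beta$ is a system whose sites are the records, with $\xi_i=\sqrt\beta\,T/n$.

Let $\nu_i$ be the marginals of $\nu$. Let $\mathcal L:=\bigoplus_iL^2(\nu_i)$, and let $\mathcal H$ be the subspace on which every component has mean zero. For $G\in\mathcal L$ put $\hat G(\omega):=\sum_iG_i(\omega_i)$. On $\mathcal H$ we define

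$$(RG)_i:=E[\hat G\mid\omega_i],\qquad MG:=\sum_iE_{\nu_i}[G_i\xi_i]\in\mathbb R^s.$$

Then $\langle F,RG\rangle=\operatorname{Cov}(\hat F,\hat G)$, so $R$ is the correlation operator of the sites. It is positive definite, and $\operatorname{Cov}(Y)=MRM^*$. We write $\omega_{-i}$ for all sites except $i$, and $\operatorname{Ent}f=E[f\log f]-Ef\log Ef$ for $f\ge0$.

**Theorem 1**
There are absolute constants $c_0,c_1>0$ such that every system with $\epsilon^2\log 2N\le c_0$ satisfies

$$\|R^{-1}-I-M^*M\|\le c_1\epsilon^2,\qquad \operatorname{Cov}(Y)\preceq I, \tag{5}$$

and, for all $f$ (nonnegative in the second inequality),

$$\operatorname{Var}f\le2\sum_iE\operatorname{Var}(f\mid\omega_{-i}),\qquad \operatorname{Ent}f\le2\sum_iE\operatorname{Ent}(f\mid\omega_{-i}). \tag{6}$$

Independent sites satisfy (6) with the factor 1. The theorem has no condition on the dimension $s$, on the number of values of a site, or on the weights $\mu_i$. The norm of $M^*M$ may be of order $N/\log N$, while the error in (5) is $O(1/\log N)$.

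The proof is given in the appendix. It alternates two operations. Doubling the number of sites turns a small error in (5) into a bounded one. Adding a constant to $\epsilon^{-2}$ makes the error small again. There are $\log_2N$ rounds, which accounts for the hypothesis.

The first operation adapts the trickle-down method [Oppenheim 18]. The second splits the Gaussian factor into a convolution, a device related to the decomposition in [Bauerschmidt & Bodineau 19]. The passage from (5) to (6) follows the theory of spectral and entropic independence [Anari et al. 20], [Anari et al. 22].

## 4 THE THRESHOLD FOR ADDITIVE RULES

We call the rules *additive* if $T(x)=T_0+\sum_{v=1}^kx_vT_v$ with vectors $|T_v|\le1$ and $|T_0|\le k$. They express linear relations between the probabilities $p(x_v=1)$. Every $p_\kappa$ is then a product distribution, so any slowdown comes from the coupling through the cost.

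**Theorem 2**
Consider the sample chain with single variable modifications.

(a) For additive rules and $\beta\le c_0n^2/\log 2nk$, the chain is within $\delta$ of $\Pr_\beta$ after $O(nk\log(2nk/\delta))$ steps, from any starting sample.

(b) Let $n\ge3$ be odd and $k$ even. Consider the additive rules $T(x)=(x_v-\frac1k\sum_ux_u)_{v\le k}$, which say that all variables are equally probable. If $\beta\ge40n^2/\log n$, then from some starting sample the chain needs at least $\frac18e^{k/(2\sqrt n)}-1$ steps to come within $1/4$ of $\Pr_\beta$.

For $n\le k\le n^{O(1)}$ the two bounds on $\beta$ differ by a constant factor. In (b) the rules are consistent and $p^*$ is uniform. The obstacle is that counts are integers: their average is pinned near an integer, and can move to the next one only collectively. A similar effect localizes integer valued Gaussian fields [Göpfert & Mack 82].

**Corollary 3**
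Let $\nu(\omega)\propto\exp(\frac12\omega'J\omega+h\cdot\omega)$ on $\{\pm1\}^N$, where $J$ is symmetric with zero diagonal. If

$$\lambda_{\max}(J)\le\frac{c_0}{4\log 2N},$$

then (6) holds and the Glauber dynamics mixes in $O(N\log(2N+|h|))$ steps. For infinitely many $N$ there are models with $h=0$ and $\lambda_{\max}(J)\le21/\log N$ whose mixing time is $\exp(\Omega(N^{1/4}))$.

The criterion of [Eldan et al. 22] is $\lambda_{\max}-\lambda_{\min}<1$. Corollary 3 shows that the negative spectrum can be left unrestricted, and that the price is exactly a logarithm.

## 5 MAXIMIZING THE ENTROPY IN GENERAL NETWORKS

For general rules, sampling even one record can be hard, since the rules can encode satisfiability. The next theorem bounds the additional work caused by not knowing the multipliers. We scale the weights so that $|T(x)|\le1$ for all $x$, and put $\kappa:=\beta/n$.

**Theorem 4**
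There is an absolute constant $c_2$ such that the following holds for all such $T$ and all $Q$.

(a) If $n\ge c_2\kappa\log 2n$, the spectral gap of the sample chain is at least $\frac1{4n}\min_{|\lambda|\le\kappa}\gamma(p^\lambda)$, where $p^\lambda\propto e^{\lambda\cdot T}$.

(b) Let $\beta$ be a positive integer, $0<\delta\le1/2$, and

$$n\ge c_2\,\kappa\,\delta^{-2}\bigl(s+\log(n/\delta)\bigr). \tag{7}$$

Assume $\gamma(p_{\kappa'})\ge\gamma>0$ for $0\le\kappa'\le\kappa$. Start from a uniformly random sample, and run $\lceil c_2(n/\gamma)\log(n/\delta)\rceil$ steps at each inverse temperature $1,2,\dots,\beta$. Then the law of the final sample $X$ is within $\delta$ of $\Pr_\beta$, and the law of each record is within $2\delta$ of $p_\kappa$. With probability at least $1-2\delta$,

$$|\kappa\,m(X)-\kappa\,m_\kappa|\le\delta. \tag{8}$$

(c) Under (7), the spectral gap of the sample chain at $\beta$ is at most $2\gamma(p_\kappa)/n$.

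Part (b) needs the gap of one record only along the curve $p_{\kappa'}$. Part (c) shows that such a gap is necessary for the sample chain to mix quickly.

With $\kappa=\lceil k/\delta\rceil$, the distribution $p_\kappa$ has entropy at least $H^*$ and cost at most $C^*+\delta$. Condition (7) then asks for $O(k\delta^{-3}(s+\log(k/\delta)))$ records, and the total number of steps is polynomial in $k,s,1/\delta,1/\gamma$. A polynomial $n$ also suffices when $\beta=\lceil n^b\rceil$, for any fixed $1<b<2$.

Inequality (8) concerns the problem of rare events raised in [Paaß 92]. Although the sample is too small to contain such events, its residuals reveal the multipliers. By (2) and (8), the distribution proportional to $\exp(-\kappa\,m(X)\cdot T)$ gives *every* event its $p_\kappa$-probability up to a factor $e^{\pm2\delta}$.

## 6 SUMMARY

A convex quadratic cost leaves variance and entropy nearly factorized as long as its curvature along single moves is below a constant divided by $\log N$. Beyond this order, integrality can create exponential bottlenecks. For additive rules with $n\le k\le n^{O(1)}$, this places the worst-case threshold at $\beta$ of order $n^2/\log n$. For general rules, annealing a polynomial sample takes polynomial time if one record mixes quickly along the cooling path.

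The exact constant in the threshold remains open, as does the extension to nonquadratic costs. Our results concern the joint sample algorithm of [Paaß 92], not its variant for marginal models.

## 7 APPENDIX

Let $\mathcal S(N,\sigma)$ be the class of systems with at most $N$ sites and step $\sigma^{-1/2}$. It is closed under conditioning on a site and under multiplication by positive product functions. In particular, with $\nu$ it contains

$$\nu_y\propto\nu e^{y\cdot Y}\propto\prod_i\mu_i\,e^{-|Y-y|^2/2}.$$

A translation of the $\xi_i$ can be absorbed into the weights $\mu_i$.

Put $A:=R^{-1}-M^*M$. For any function $f$ let $G_i:=E[f\mid\omega_i]-Ef$. Then $\operatorname{Cov}(f,\hat F)=\langle G,F\rangle$ and $\operatorname{Cov}(f,Y)=MG$. Projecting $f$ onto the additive functions gives

$$\operatorname{Var}f\ge\langle G,R^{-1}G\rangle=\langle G,AG\rangle+|MG|^2, \tag{9}$$

with equality for $f=\widehat{R^{-1}G}$.

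Call a system *regular* if $\frac12I\preceq A\preceq5I$. By (9), the lower bound alone implies

$$R\preceq2I,\quad \operatorname{Cov}(Y)\preceq I,\quad |MRF|^2\le2\|F\|^2,\quad \sum_j\operatorname{Var}E[f\mid\omega_j]\le2\operatorname{Var}f. \tag{10}$$

**Lemma 5 (Influence on one site)**
Let $\nu\in\mathcal S(N,\sigma)$ have step $\epsilon$, and let all systems in $\mathcal S(N-1,\sigma)$ be regular. Then $y\mapsto\log\nu_y(\omega_i=a)$ is $\epsilon$-Lipschitz. Moreover $h:=\nu(\omega_i=a\mid\omega_{-i})/\nu_i(a)$ has variance at most $e^{\epsilon^2}-1$.

**Proof:** Delete site $i$, obtaining a system $\nu'$ with sum $Y'$. By (10), $\Psi(y):=\log E_{\nu'}e^{y\cdot Y'}$ satisfies $0\preceq\nabla^2\Psi\preceq I$. Hence $U(y):=|y|^2/2-\Psi(y)$ has a 1-Lipschitz gradient. As a function of $a$ we have $\nu_y(\omega_i=a)\propto\mu_i(a)e^{-U(y-\xi_i(a))}$. The gradient of its logarithm is therefore an average over $b$ of $\nabla U(y-\xi_i(b))-\nabla U(y-\xi_i(a))$. This proves the first claim.

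Given $\omega_i=a$, the other sites have law $\nu'_{-\xi_i(a)}$. Also

$$1+\chi^2(\nu'_{y+d}\,\|\,\nu'_y)=e^{\Psi(y+2d)-2\Psi(y+d)+\Psi(y)}\le e^{|d|^2}.$$

The second claim follows because $\chi^2$ is convex in its second argument. ∎

**Lemma 6 (Doubling the number of sites)**
Let $N_0\ge8$ and $\sigma\ge9$. If $\|A-I\|\le1/8$ throughout $\mathcal S(N_0,\sigma)$, then every system in $\mathcal S(2N_0,\sigma)$ is regular.

**Proof:** Put $\epsilon^2=1/\sigma$. We show by induction on $N\in[N_0,2N_0]$ that $\lambda_NI\preceq A\preceq\Lambda_NI$, where

$$\lambda_N:=1-\frac{N-3}{8(N_0-3)}\ge\frac58,\qquad \Lambda_N:=\frac98\Bigl(\frac N{N_0}\Bigr)^2\le5.$$

*Lower bound.* Let $G$ be a unit eigenvector for the smallest eigenvalue $\lambda$ of $A$. Put $v:=MG$, $r:=\langle G,RG\rangle$ and $f:=\widehat{R^{-1}G}$. Then $E[f\mid\omega_j]=G_j$ and $\operatorname{Var}f=\lambda+|v|^2$. Apply (9) to the system conditioned on $\omega_j$, and use $|a|^2\ge2\langle a,b\rangle-|b|^2$ in both terms:

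$$\operatorname{Var}(f\mid\omega_j)\ge\lambda_{N-1}\Bigl(2\operatorname{Cov}(f,\hat G\mid\omega_j)-\sum_{i\ne j}\operatorname{Var}(G_i\mid\omega_j)\Bigr)+2\operatorname{Cov}(f,v\cdot Y\mid\omega_j)-|v|^2.$$

For every $F\in\mathcal H$,

$$\sum_jE\operatorname{Cov}(f,\hat F\mid\omega_j)=N\langle G,F\rangle-\langle G,RF\rangle.$$

The eigenvalue equation gives $RM^*v=G-\lambda RG$. Taking expectations and summing over $j$ thus yields

$$N(\lambda+|v|^2)-1\ge\lambda_{N-1}(N+1-2r)+N|v|^2-2+2\lambda r,$$

that is, $(N-2r)(\lambda-\lambda_{N-1})\ge\lambda_{N-1}-1$.

If $\lambda\ge1/2$, then $r\le2$, so $1-\lambda\le(1-\lambda_{N-1})\frac{N-3}{N-4}$, which means $\lambda\ge\lambda_N$. Now replace all $\xi_i$ by $t\xi_i$, $0\le t\le1$. The eigenvalue $\lambda$ is continuous in $t$, equals 1 at $t=0$, and avoids the interval $[1/2,\lambda_N)$. Hence $\lambda\ge\lambda_N$ at $t=1$, and (10) holds for $N$ sites.

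*Upper bound.* For $i\ne j$ put $t_{ij}(a,\omega_j):=\nu(\omega_i=a\mid\omega_j)/\nu_i(a)$, which has mean one. Changing $\omega_j$ shifts the parameter $y$ of the remaining sites by at most $\epsilon$. So Lemma 5 gives $t_{ij}\ge e^{-\epsilon^2}\ge1/2$, and

$$E[1/t_{ij}]-1=E[(t_{ij}-1)^2/t_{ij}]\le2\operatorname{Var}t_{ij}.$$

Since $t_{ij}=E[h\mid\omega_j]$, Lemma 5 and (10) give, for all $i$ and $a$,

$$\sum_{j\ne i}E[1/t_{ij}(a,\omega_j)]\le N-1+8\epsilon^2. \tag{11}$$

Let $G\in\mathcal H$. In the system conditioned on $\omega_j$, the functions $G_i/t_{ij}$, $i\ne j$, have mean zero. The operator $M$ of that system maps them to $MG-MG_j$. By the equality case of (9), applied for each value of $\omega_j$, there is a function $f_j$ with

$$E[f_j\mid\omega_j]=0,\qquad E[f_j\mid\omega_i,\omega_j]=G_i/t_{ij},$$

$$Ef_j^2\le\Lambda_{N-1}\sum_{i\ne j}\sum_a\nu_i(a)G_i(a)^2E[1/t_{ij}(a,\omega_j)]+|MG-MG_j|^2.$$

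Then $E[f_j\mid\omega_i]=G_i$ for $i\ne j$. Hence $f:=\frac1{N-1}\sum_jf_j$ satisfies $E[f\mid\omega_i]=G_i$ for all $i$. We have $|MG_j|\le\epsilon\|G_j\|$. So (9), Cauchy–Schwarz and (11) give

$$\langle G,R^{-1}G\rangle\le\frac N{(N-1)^2}\Bigl[\bigl((N-1+8\epsilon^2)\Lambda_{N-1}+\epsilon^2\bigr)\|G\|^2+(N-2)|MG|^2\Bigr].$$

As $9\epsilon^2\le1$ and $N(N-2)\le(N-1)^2$, this is at most $\Lambda_N\|G\|^2+|MG|^2$. ∎

**Lemma 7 (Smoothing)**
There are absolute constants $K\ge4$ and $\sigma_0\ge K$ with the following property. Let $\sigma\ge\sigma_0$, and let all systems in $\mathcal S(N,\sigma)$ be regular with $\|A-I\|\le\Delta\le4$. Then all systems in $\mathcal S(N,\sigma+K)$ satisfy

$$\|A-I\|\le(\Delta+\sqrt K/\sigma)/64.$$

**Proof:** Put

$$\epsilon^2:=\frac1{\sigma+K},\qquad \eta:=K\epsilon^2,\qquad \tau:=1-\eta\ge\tfrac12,\qquad \Gamma:=\Delta+\sqrt K\epsilon^2\le5.$$

Note that $\epsilon^2/\tau=1/\sigma$. The sign $\lesssim$ hides absolute constants that do not depend on $K$.

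Take $\nu\in\mathcal S(N,\sigma+K)$, and translate so that $E_{\nu_i}\xi_i=0$. We index elements of $\mathcal L$ by $\alpha=(i,a)$ and write $\xi_\alpha=\xi_i(a)$. Then $|\xi_\alpha|\le\epsilon$ and $(M^*v)_\alpha=v\cdot\xi_\alpha$. Let $\Pi$ be the projection of $\mathcal L$ onto $\mathcal H$, and let $P:=I+M^*M$. We shall bound $PRP-P$.

*Step 1: splitting the Gaussian factor.* For $y\in\mathbb R^s$ let $E_y$ refer to the joint law of $(\omega,z)$ proportional to

$$\prod_i\mu_i(\omega_i)\exp\Bigl(-\frac{|Y-z|^2}{2\tau}-\frac{|z-y|^2}{2\eta}\Bigr).$$

The marginal of $\omega$ is $\nu_y$. The conditional law $\nu^z$ of $\omega$ given $z$ does not depend on $y$, and it belongs to $\mathcal S(N,\sigma)$. We mark its spaces, norms and operators by $z$. We form $M_z$ with the unscaled $\xi_i$, so that

$$R_z^{-1}=A_z+M_z^*M_z/\tau.$$

Put $\ell_\alpha(z):=\nu^z(\omega_i=a)/\nu_i(a)$. For $F\in\mathcal H$ we have $F/\ell\in\mathcal H_z$ and $M_z(F/\ell)=MF$.

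The marginal $\pi_y$ of $z$ has density proportional to $\exp(-V(z)-|z-y|^2/2\eta)$, where by (10)

$$\nabla^2V=\tau^{-1}(I-M_zR_zM_z^*/\tau)\succeq0. \tag{12}$$

So $\pi:=\pi_0$ is strongly log-concave with parameter $1/\eta$. By [Bakry et al. 14] it satisfies $\operatorname{Var}_\pi\psi\le\eta E_\pi|\nabla\psi|^2$, and $E_\pi e^{\psi-E_\pi\psi}\le e^{\eta\lambda^2/2}$ for $\lambda$-Lipschitz $\psi$.

Let $L_y:=d\pi_y/d\pi$ for $|y|\le\epsilon$. Both $L_y$ and $\ell_\alpha$ have $\pi$-mean one. Their logarithms are Lipschitz with constants $\epsilon/\eta$ and, by Lemma 5, $\epsilon/\tau$. Hence in each fixed $L^p(\pi)$, $p<\infty$,

$$\|L_y-1\|_p\lesssim K^{-1/2},\qquad \|\ell_\alpha^{\pm1}-1\|_p\lesssim\sqrt K\epsilon^2. \tag{13}$$

*Step 2: an exact identity.* Fix a unit vector $G\in\mathcal H$. Put $v:=MG$ and $f:=\hat G+v\cdot(Y-z)/\tau$. Since $E_y[Y-z\mid\omega]=\tau(Y-y)$, we have $E_y[f\mid\omega]=\widehat{PG}-v\cdot y$. Define

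$$u(y):=E_yf,\qquad g_\alpha(y):=E_y[f\mid\omega_i=a]-u(y),\qquad w_\alpha(y):=\xi_\alpha\cdot\nabla u(y).$$

Then $g(0)=RPG$ and $\nabla u(0)=MRPG-v$. Therefore $g(0)+w(0)=G+(PRP-P)G$.

If $y=\xi_\alpha$ and $\omega_i=a$, the law of the other sites does not depend on $a$. So $g_\alpha(\xi_\alpha)+u(\xi_\alpha)-G_\alpha$ depends only on $i$. Applying $\Pi$ gives

$$(PRP-P)G=-\Pi e,\qquad e_\alpha:=g_\alpha(\xi_\alpha)-g_\alpha(0)+\int_0^1\bigl(w_\alpha(t\xi_\alpha)-w_\alpha(0)\bigr)dt. \tag{14}$$

*Step 3: estimates given $z$.* Let $\tilde u(z):=E[f\mid z]$, and define $d\in\mathcal H_z$ by

$$E[f\mid\omega_i=a,z]-\tilde u=G_\alpha/\ell_\alpha+d_\alpha.$$

The left side equals $R_z(\Pi_zG+M_z^*v/\tau)$, and $v=M_z(G/\ell)$. Consequently

$$d=R_zD,\qquad D:=\Pi_z(G-G/\ell)+(I-A_z)(G/\ell).$$

By (13), $E_\pi\|D\|_z^2\lesssim\Gamma^2$. Differentiation gives

$$\nabla\tilde u=(\operatorname{Cov}(f,Y\mid z)-v)/\tau=M_zd/\tau.$$

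Thus $d':=M_z^*\nabla\tilde u$ equals $D-A_zd$. Regularity of $\nu^z$ now yields

$$E_\pi\bigl(\|d\|_z^2+\|d'\|_z^2+|\nabla\tilde u|^2\bigr)\lesssim\Gamma^2,\qquad \operatorname{Var}_\pi\tilde u\lesssim\eta\Gamma^2. \tag{15}$$

Put $\bar\ell_\alpha(y):=\nu_y(\omega_i=a)/\nu_i(a)$. Decomposing a covariance by conditioning on $z$ gives the first formula below. Differentiating $u(y)=E_{\pi_y}\tilde u$, with $z-y$ as integration variable, gives the second:

$$\begin{aligned}\bar\ell_\alpha(y)g_\alpha(y)&=G_\alpha+E_{\pi_y}[\ell_\alpha d_\alpha]+\operatorname{Cov}_{\pi_y}(\tilde u,\ell_\alpha),\\ w_\alpha(y)&=E_{\pi_y}\Bigl[d'_\alpha-\sum_b\nu_i(b)d'_{(i,b)}\Bigr]-\operatorname{Cov}_{\pi_y}(\tilde u,\xi_\alpha\cdot\nabla V).\end{aligned} \tag{16}$$

*Step 4: the covariance terms.* In (14) every coordinate is evaluated at its own point. So let $|y_\alpha|\le\epsilon$ be arbitrary. Let $b_\alpha$ be either the family $\ell_\alpha$ or the family $\xi_\alpha\cdot\nabla V$. We claim that

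$$\bigl\|\bigl(\operatorname{Cov}_{\pi_{y_\alpha}}(\tilde u,b_\alpha)\bigr)_\alpha\bigr\|\lesssim\eta\Gamma. \tag{17}$$

First we show that for all $c\in\mathcal L$ and all $z$,

$$|\langle c,\nabla b\rangle|^2\lesssim\langle c^2,W\rangle,\qquad W_\alpha:=\ell_\alpha+\ell_\alpha^{-1}+\sum_{a'}\nu_i(a')\ell_{(i,a')}^{-1}. \tag{18}$$

For the first family, $\langle c,\nabla b\rangle=M_zR_z\Pi_zc/\tau$. For the second, (12) gives

$$\langle c,\nabla b\rangle=\nabla^2V\,M_z(\Pi c/\ell)=M_zR_zA_z(\Pi c/\ell)/\tau.$$

In both cases (18) follows from (10) and $\|A_z\|\le5$.

Now consider the functions

$$Z_c:=\sum_\alpha\nu_i(a)\,c_\alpha L_{y_\alpha}\bigl(b_\alpha-E_{\pi_{y_\alpha}}b_\alpha\bigr),$$

which have $\pi$-mean zero. Let $\Theta$ be the least constant such that $E_\pi Z_c^2\le\Theta\|c\|^2$ for all $c$. It is finite because $\mathcal L$ has finite dimension. Since $\nabla L_y=L_y\,y/\eta$,

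$$\partial_jZ_c=\langle cL,\partial_jb\rangle+Z_{c^{(j)}},\qquad (cL)_\alpha:=c_\alpha L_{y_\alpha},\quad c^{(j)}_\alpha:=c_\alpha y_{\alpha,j}/\eta.$$

Here $\sum_j\|c^{(j)}\|^2\le\epsilon^2\|c\|^2/\eta^2$. The Poincaré inequality, (18) and (13) give

$$\Theta\le O(\eta)+2\epsilon^2\Theta/\eta=O(\eta)+2\Theta/K.$$

Since $K\ge4$, we get $\Theta\lesssim\eta$. The scalar product of $c$ with the vector in (17) is $\operatorname{Cov}_\pi(\tilde u,Z_c)$. So (15) proves (17).

*Step 5: conclusion.* By Cauchy–Schwarz and (13), for $|y|\le\epsilon$,

$$|(E_{\pi_y}-E_\pi)[\ell_\alpha d_\alpha]|^2\lesssim K^{-1}E_\pi[\ell_\alpha d_\alpha^2],\qquad |(E_{\pi_y}-E_\pi)d'_\alpha|^2\lesssim K^{-1}E_\pi[\ell_\alpha d_\alpha'^{\,2}].$$

Together with (15) and (17), this shows that each vector in (16) changes by $O((K^{-1/2}+\eta)\Gamma)$ in $\mathcal L$ when $y=0$ is replaced by $y_\alpha=t\xi_\alpha$, $0\le t\le1$. The first of these vectors has norm $O(1)$. Also $\bar\ell_\alpha(\xi_\alpha)=1+O(\epsilon^2)$ by Lemma 5, and $\epsilon^2\le K^{-1/2}\Gamma$. Hence

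$$\|e\|\lesssim(K^{-1/2}+\eta)\Gamma.$$

Choose first $K$ and then $\sigma_0$ so large that this gives $\|e\|\le\Gamma/128$. By (14), $S:=PRP-P$ has norm at most $\Gamma/128<1/2$. Finally

$$A-I=R^{-1}-P=-(I+SP^{-1})^{-1}S,$$

which has norm at most $\Gamma/64$. ∎

**Proof of Theorem 1**

A system with at most 8 sites is within a factor $e^{O(\epsilon^2)}$ of a product distribution, and has $\|M\|^2\le8\epsilon^2$. After increasing $\sigma_0$ we may therefore assume that $\sigma_0\ge9$ and that $\|A-I\|\le1/8$ on $\mathcal S(8,\sigma_0)$.

If this bound holds on $\mathcal S(N_0,\sigma)$, Lemma 6 gives regularity on $\mathcal S(2N_0,\sigma)$. Lemma 7 with $\Delta=4$ then restores the bound on $\mathcal S(2N_0,\sigma+K)$. By induction it holds on $\mathcal S(N,\sigma_0+K\lceil\log_2N\rceil)$.

Put $\sigma:=\epsilon^{-2}$. For small $c_0$ the bound thus holds on $\mathcal S(N,\sigma/2)$. Apply Lemma 7 another $\lfloor\sigma/2K\rfloor$ times. On $\mathcal S(N,\sigma)$ this gives

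$$\|A-I\|\le64^{-\lfloor\sigma/2K\rfloor}+\sqrt K/\sigma\le c_1\epsilon^2.$$

With (10), this proves (5).

Let $\chi:=(1-c_1\epsilon^2)^{-1}$, and let $\Phi$ denote Var or Ent. We claim that

$$\sum_j\Phi(E[f\mid\omega_j])\le\chi\,\Phi(f). \tag{19}$$

For the variance this follows from (9). For the entropy, let $\Psi^*(q)$ be the least relative entropy with respect to $\nu$ of a distribution with positive marginals $q=(q_i)$. It is the Legendre transform of $F\mapsto\log Ee^{\hat F}$. The minimizer is proportional to some $\nu e^{\hat F}$, which lies in $\mathcal S(N,\sigma)$. In terms of that system, the second derivative of $\Psi^*$ in the direction $(q_iG_i)$ is $\langle G,R^{-1}G\rangle\ge\|G\|^2/\chi$. The second derivative of $\sum_i\mathrm{KL}(q_i\|\nu_i)$ is $\|G\|^2$. Both functions vanish to first order at $q=(\nu_i)$, and (19) follows.

The chain rule and (19) give $(N-\chi)\Phi(f)\le\sum_jE\,\Phi(f\mid\omega_j)$. By induction on the number of sites, (6) holds with the factor $\prod_{j=2}^N\frac{j-1}{j-\chi}$. This is $\exp(O(\epsilon^2\log 2N))$, which is at most 2 for small $c_0$. ∎

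**Proof of Theorem 2**

(a) Take the $N=nk$ entries of the sample as sites. They form a system with step $\sqrt\beta/n$. By (6), resampling a random entry from its conditional law contracts relative entropy by the factor $1-1/2N$.

If flipping an entry multiplies the probability by $r$, the sample chain flips it with probability $\frac12\min\{1,r\}$. This lies between $\frac12\cdot\frac r{1+r}$ and $\frac12$. So the chain is an equal mixture of resampling and of another kernel preserving $\Pr_\beta$. It therefore contracts relative entropy by $1-1/4N$. The initial relative entropy is at most $nk+2\beta k^2$, and Pinsker's inequality finishes the proof.

(b) Let $\phi_v$ be the number of records with $x_v=1$, let $\bar\phi$ be the average of the $\phi_v$, and put $\theta:=\beta/n^2$. Then $\beta C=\frac\theta2\sum_v(\phi_v-\bar\phi)^2$. Define $\rho(y):=Ee^{-\theta(\phi-y)^2/2}$ for a binomial $\phi$ with parameters $n$ and $1/2$. Since $\bar\phi$ minimizes the sum of squares, the mean of $e^{-\beta C}$ over uniform samples is at least $\rho(y)^k$ for every $y$. Hence

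$$\zeta:=\Pr\nolimits_\beta(\bar\phi=n/2)\le\Bigl(\frac{\rho(n/2)}{\rho((n+1)/2)}\Bigr)^k.$$

With $q:=e^{-2\pi^2/\theta}\ge n^{-1/2}$, Poisson summation gives

$$\vartheta(y):=\sum_{j\in\mathbb Z}e^{-\theta(j-y)^2/2}=\sqrt{2\pi/\theta}\,\sum_{l\in\mathbb Z}q^{l^2}\cos2\pi ly.$$

The sum $o$ of $q^{l^2}$ over odd $l$ is at least $2q$, and the sum over even $l$ is at most $1+o$. So $\vartheta(1/2)/\vartheta(0)\le1/(1+2o)\le1-\frac45q$. Moreover $\vartheta''(0)\le0$, which means $\sum_jj^2e^{-\theta j^2/2}\le\vartheta(0)/\theta$.

The ratio of $P(\phi=\frac{n+1}2+j)$ to the largest binomial probability lies between $1-2j(j+1)/n$ and 1. Therefore

$$\frac{\rho(n/2)}{\rho((n+1)/2)}\le\frac{1-\frac45n^{-1/2}}{1-2/(n\theta)}\le1-\frac1{2\sqrt n},$$

and $\zeta\le e^{-k/(2\sqrt n)}$.

By symmetry, $\bar\phi<n/2$ and $\bar\phi>n/2$ are equally likely. The chain cannot pass between these sets without visiting $\bar\phi=n/2$. Start it from $\Pr_\beta$ conditioned on $\bar\phi\le n/2$. It makes such a visit by time $t$ with probability at most $2(t+1)\zeta$. Its distance from equilibrium is thus at least $\frac12-2(t+1)\zeta$, which gives the claim. ∎

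**Proof of Corollary 3**

Let $\lambda=\lambda_{\max}(J)$ and $\xi_i(\omega_i):=\omega_i(\lambda I-J)^{1/2}e_i$. Then $\nu$ is a system with step $2\sqrt\lambda$, so (6) holds. The mixing bound follows as in Theorem 2(a), since $\log(1/\min\nu)=O(N^2+\sqrt N|h|)$.

For the converse take the example of Theorem 2(b) with $k=n+1$ and $\theta=40/\log n$. Its proof applies equally to the Glauber dynamics. In $\pm1$ variables the model has $h=0$ and $\lambda_{\max}(J)\le\theta/4$. This is at most $21/\log N$ for large $N=n(n+1)$. ∎

**Proof of Theorem 4**

Put $\epsilon^2:=\kappa/n$. The records form a system with step $2\epsilon$, to which Theorem 1 applies when $c_2$ is large. The Dirichlet form $\mathcal E$ of the sample chain is the average over $i$ of the expected forms in (3), taken for the conditional law of record $i$.

(a) That conditional law is proportional to $p^\lambda e^{-\epsilon^2|T|^2/2}$ with $|\lambda|\le\kappa$. Its gap is at least $\gamma(p^\lambda)/2$. Now apply (6).

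(b) Put $\xi:=\epsilon(T-m_\kappa)$ and $Y:=\sum_i\xi(x(i))$. By (2),

$$\Pr\nolimits_\beta\propto p_\kappa^{\otimes n}e^{-|Y|^2/2},\qquad E_{p_\kappa}\xi=0,\qquad \epsilon Y=\kappa(m(X)-m_\kappa).$$

Let $e^{-V}$ be the density of $U:=Y+Z$, where $Y$ is taken under $p_\kappa^{\otimes n}$ and $Z$ is an independent standard Gaussian vector. Applying (5) to all tilts gives $0\preceq\nabla^2V\preceq I$. Since $EU=0$, convexity and integration by parts give the inequality of [Fradelizi 97]:

$$V(0)\le EV(U)\le V(y)+E[\nabla V(U)\cdot(U-y)]=V(y)+s.$$

At $y=-\nabla V(0)$ we have $V(y)\le V(0)-|y|^2/2$. Hence $|\nabla V(0)|\le\sqrt{2s}$.

Under $\Pr_\beta$, the vector $Y$ has mean $-\nabla V(0)$, and $Ee^{y\cdot(Y-EY)}\le e^{|y|^2/2}$. Integrating over a Gaussian $y$ with covariance $I/2$ gives $Ee^{|Y-EY|^2/4}\le2^{s/2}$. So (7), with $c_2$ large, implies

$$\Pr\nolimits_\beta(\epsilon|Y|>\delta)\le\zeta:=(\delta/n)^{10}. \tag{20}$$

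Let $V_1$ be the corresponding function for $n-1$ records. It obeys the same bounds. The equilibrium law of one record is $\bar p\propto p_\kappa e^{-V_1(-\xi)}$. Therefore

$$\operatorname{osc}\log(\bar p/p_\kappa)\le2\epsilon(\sqrt{2s}+2\epsilon)\le\delta. \tag{21}$$

The conditional law of record $i$ is proportional to $p_\kappa\exp(-Y_{-i}\cdot\xi-|\xi|^2/2)$, where $Y_{-i}$ omits the $i$-th summand. By (20), $\epsilon|Y_{-i}|\le2\delta$ except with probability $\zeta$. In that case the exponent has oscillation at most $5/2$, and the gap is at least $\gamma/13$. Hence (6) gives

$$\operatorname{Var}f\le\frac{26n}\gamma\,\mathcal E(f)+2n\zeta\|f\|_\infty^2. \tag{22}$$

The same argument applies at every smaller inverse temperature.

We use this weak Poincaré inequality as in [Huang et al. 25]. Start the chain at inverse temperature $j$ from $\Pr_{j-1}$. Since $0\le C\le1/2$, its density $h_t$ with respect to $\Pr_j$ is at most 2 at all times. The chain is lazy and reversible, so $\operatorname{Var}h_{t+1}\le\operatorname{Var}h_t-\mathcal E(h_t)$. By (22),

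$$\operatorname{Var}h_t\le4\Bigl(1-\frac{\gamma}{26n}\Bigr)^t+8n\zeta.$$

As $\beta\le n^2$, this is at most $(\delta/\beta)^2$ after the prescribed number of steps. The errors of the $\beta$ stages add up to at most $\delta$. The remaining claims follow from (20) and (21).

(c) Use a function of the first record as test function. The numerator in (3) is concave in $p$, so the gap of the sample chain is at most $\gamma(\bar p)/n$. By (21), this is at most $2\gamma(p_\kappa)/n$. ∎
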